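\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\srank}{srank}

\title{An Elementary Proof of Sensitivity Reduction\\ by Filtering and Subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The noise needed to publish a count time-series with differential privacy is
set by how far one person can move the series. Koga, Meehan and Chaudhuri showed
that this sensitivity shrinks with high probability when the series is filtered
and its time steps are randomly subsampled. Their proof invokes the matrix
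Chernoff inequality with intrinsic dimension, which rests on Lieb's concavity
theorem. We observe that keeping one more time step is only a rank-one update,
and that the effect of such an update is controlled by the scalar inequality
$\E X^j\,\E X^k\le\E X^{j+k}$ for $X\ge0$. This gives a complete proof in under a
page, with no appeal to any matrix concentration theorem. The resulting bound
holds for all neighboring datasets simultaneously, with the original exponent
and half the original failure probability. The privacy guarantee of the
mechanism follows.
\end{abstract}

\section{Introduction}
Suppose a city wants to publish how many people enter a train station every
minute. A commuter affects many of these counts, so hiding her with differential
privacy (DP) takes a lot of noise. A planner who only needs hourly trends,
however, loses little if the city smooths the counts and releases a random tenth
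of them. \citet{koga} proved that doing so also reduces the commuter's influence,
and hence the noise. Their main result (Theorem~4 there) says that if each person
appears in at most $I$ time steps and each step is kept with probability $p$,
then the $L_2$-sensitivity falls from $\sqrt I$ to $\alpha\sqrt I$, except with an
explicit probability that decays rapidly as $\alpha$ grows past $\sqrt p$.

The difficulty is that the filter spreads each person over many time steps, while
sensitivity is a maximum over every possible pattern of participation. Koga
et al.\ reduce the problem in a few lines to the spectral norm of a random
submatrix of the filter, and then quote a tail bound for this norm from
\citet{tropp}. Nearly all the work is inside the quoted bound.

We prove that bound directly, using two properties of the random matrix
involved. First, it is a sum of fixed matrices multiplied by independent coin
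flips, so the derivative of its expected trace exponential can be computed by
forcing one coin at a time to land heads. Second, each of these matrices has rank
one, so the effect of forcing a coin is a polynomial in the moments of a single
nonnegative random variable. Together they give a differential inequality
$F'(\theta)\le pe^{\theta L}F(\theta)$, where $L$ is the largest squared row norm
of the filter. Integrating it and applying Markov's inequality proves the theorem.

\subsection{Related Work}
The problem, the mechanism, the statement we prove, and its reduction to a
spectral norm are all due to \citet{koga}. The inequality they quote comes from
\citet[Chapter~7]{tropp}. It belongs to the trace exponential method of
\citet{ahlswede}, in the intrinsic-dimension form developed by \citet{hsu} and
\citet{minsker}. We also work with a trace exponential, but we do not split it
over the summands, which is the step that calls for the Golden--Thompson
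inequality or the concavity theorem of \citet{lieb}.

The simplest treatment of intrinsic dimension that we know of is by
\citet{martinez}. They add the intrinsic dimension to a trace that vanishes at
zero before applying a Markov-type inequality. We use the same shift, and it is
what saves the factor of two. Their Poisson-type (Bennett) bound still obtains
its trace estimate from Lieb's theorem.

Closest to our one lemma is the work of \citet{boedihardjo}, who compares trace
moments of positive semidefinite sums with scalar moments by expanding powers
into words. He bounds each word using the Schatten--H\"older and
Araki--Lieb--Thirring inequalities, and his conclusion carries the ambient
dimension. The word estimate inside our Lemma~\ref{lem:rankone} is the rank-one
case of his Lemma~2.4, for which neither inequality is needed. \citet{oliveira}
gives a short proof of concentration for rank-one sums; it uses Golden--Thompson
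and yields a different tail bound.

As for the differential inequality, forcing one coin to land heads is the
classical size-bias coupling, which \citet{ghosh} and \citet{arratia} use to bound
scalar moment generating functions. Our argument is a matrix version of theirs.
\citet{mackey} derive differential inequalities for trace exponentials from
exchangeable pairs and a mean value trace inequality, obtaining bounds of
Hoeffding and Bernstein type. Our contribution is to combine the coupling with
the rank-one estimate, which gives the exact Chernoff exponent and the intrinsic
dimension in one calculation. We have not seen this argument elsewhere.

\section{Preliminaries and Problem Setting}
We use the setting of \citet{koga}. A dataset $D$ holds a participation vector
$d_i\in\{0,1\}^T$ for each individual $i$, and its count signal is
$x=\sum_i d_i$. Datasets $D,D'$ are neighbors if one is obtained from the other by
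adding an individual; we write $x,x'$ for their signals.

\begin{definition}
A randomized algorithm $M$ is $(\epsilon,\delta)$-DP if
$\Pr\{M(D)\in S\}\le e^\epsilon\Pr\{M(D')\in S\}+\delta$ for all neighbors $D,D'$
and all measurable $S$.
\end{definition}

The following standard fact is needed only to pass from sensitivity to privacy.
Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\Id$ is the identity
matrix.

\begin{theorem}[{Gaussian mechanism, \citealp[Theorem~3.22]{dwork}}]\label{th:gauss}
Let $\epsilon,\delta\in(0,1)$, $s>0$, $\sigma=s\sqrt{2\ln(1.25/\delta)}/\epsilon$
and $\xi\sim\mathcal N(0,\sigma^2\Id)$. If $\|y-y'\|\le s$, then
$\Pr\{y+\xi\in S\}\le e^\epsilon\Pr\{y'+\xi\in S\}+\delta$ for all measurable $S$.
\end{theorem}
The reference states this for every larger $\sigma$; the endpoint follows by
continuity.

A \emph{filter} is a circulant matrix $A\in\mathbb R^{T\times T}$ whose rows
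$a_1^\top,\dots,a_T^\top$ have $\ell_1$-norm one. Such a matrix is a convex
combination of signed cyclic shifts, so $\|A\|\le1$. For any nonzero matrix $A$
with rows $a_t^\top$, put
\[
 L=\max_t\|a_t\|^2,\qquad \srank(A)=\|A\|_F^2/\|A\|^2\ge1 .
\]
Subsampling keeps the coordinates of $Ax$ indexed by $J=\{t:b_t=1\}$, where
$b_1,\dots,b_T$ are independent Bernoulli variables with mean $p\in(0,1]$. Up to
zero padding, the result is $Bx$ with $B=\mathrm{diag}(b_1,\dots,b_T)A$.

\begin{definition}
The $L_2$-sensitivity after filtering and subsampling is the random variable
$\Delta=\max_{D,D'}\|B(x-x')\|$, where the maximum is over all neighbors.
\end{definition}

All our tail bounds are written in terms of $\psi(u)=e^{u-1}/u^u$, which is less
than one for every positive $u\ne1$.

\section{Privacy Amplification by Subsampling}
This section states the results and the idea behind each. Complete proofs are in
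Appendix~\ref{app:proofs}.

\subsection{Assumption}
\begin{assumption}[\citealp{koga}]\label{as:I}
Every participation vector has at most $I$ nonzero entries, where $I\ge1$.
\end{assumption}
We assume this throughout. It gives $\|x-x'\|\le\sqrt I$ for all neighbors, and so
\begin{equation}\label{eq:reduction}
 \Delta\le\|B\|\sqrt I\le\sqrt I .
\end{equation}

\subsection{Sensitivity Reduction by Filtering and Subsampling}
Theorem~4 of \citet{koga} asserts that, for $\sqrt p\le\alpha\le1$,
\begin{equation}\label{eq:target}
 \Pr\{\Delta>\alpha\sqrt I\}\le\delta',\qquad\text{where}\quad
 \delta'=2\srank(A)\,\psi(\alpha^2/p)^{p/L}.
\end{equation}
The condition $\alpha\ge\sqrt p$ is not printed in their statement, but their proof
uses it, and \eqref{eq:target} is false without it (Appendix~\ref{app:range}).

\subsubsection{Sensitivity Reduction for All Neighbors at Once}
Keeping time step $t$ adds $a_ta_t^\top$ to $B^\top B$. The lemma below says that,
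measured in the direction $a_t$, this increases the matrix exponential by no more
than it would if the two matrices commuted.

\begin{lemma}\label{lem:rankone}
For every positive semidefinite matrix $Z$, vector $a$, and $c\ge0$,
\[
 a^\top e^{Z+caa^\top}a\le e^{c\|a\|^2}\,a^\top e^Za .
\]
\end{lemma}
The reason is that each factor $aa^\top$ cuts a product of matrices into a product
of scalars. Summing the lemma over the time steps bounds the derivative of the
expected trace exponential of $B^\top B$, and this yields the main theorem.

\begin{theorem}\label{th:main}
Let $A$ be any nonzero real matrix with $T$ rows and $\|A\|\le1$, and let
$\alpha\ge\sqrt p$. Then
\[
 \Pr\{\|B\|\ge\alpha\}\le\srank(A)\,\psi(\alpha^2/p)^{p/L}.
\]
In particular, for every filter, $\Delta\le\alpha\sqrt I$ with probability at least
$1-\delta'/2$.
\end{theorem}
This contains \eqref{eq:target}. Applied to $A/\|A\|$ for an arbitrary nonzero $A$,
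it also contains the matrix inequality that \citet{koga} quote as their
Theorem~3, again without the factor of two.

\subsubsection{Sensitivity Reduction for a Fixed Pair of Neighbors}
Parts of the analysis in \citet{koga} fix the two datasets before drawing $J$.
Under that weaker reading of \eqref{eq:target}, $\|B(x-x')\|^2$ is a sum of
independent scalars, and the usual Chernoff argument gives a better bound.

\begin{proposition}\label{pr:pair}
For every filter, every $\alpha\ge\sqrt p$, and every fixed pair of neighbors,
\[
 \Pr\{\|B(x-x')\|\ge\alpha\sqrt I\}\le\psi(\alpha^2/p)^{p\max\{I,\,1/L\}} .
\]
\end{proposition}
This does not bound $\Delta$. For example, when $A=\Id$ we have
$\Delta^2=\min\{I,|J|\}$, which typically equals $I$ for a long signal. The
proposition plays no part in the proof of Theorem~\ref{th:main}.

\subsection{Algorithm}
The mechanism of \citet[Algorithm~1]{koga} draws $J$, adds independent
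$\mathcal N(0,\sigma^2)$ noise with
\[
 \sigma=\alpha\sqrt I\,\sqrt{2\ln(1.25/\delta)}/\epsilon
\]
to the coordinates of $Ax$ in $J$, and interpolates the remaining ones.

\begin{corollary}\label{co:dp}
Let $\epsilon,\delta\in(0,1)$ and $\sqrt p\le\alpha\le1$. Let $\beta$ be either
$\delta'/2$ or the bound in Proposition~\ref{pr:pair}. Then the mechanism is
$\bigl(\epsilon,\ \delta+\beta(\epsilon/\alpha-\epsilon)\bigr)$-DP.
\end{corollary}
Since $\epsilon/\alpha-\epsilon\le e^{\epsilon/\alpha}-e^\epsilon$, this implies the
$\bigl(\epsilon,\ \delta+\delta'(e^{\epsilon/\alpha}-e^\epsilon)\bigr)$-DP guarantee
in their Corollary~2. The range $\epsilon<1$ is that of the Gaussian mechanism on
which both proofs rely. We handle the unlucky choices of $J$ in total variation,
so we do not need $\epsilon/\alpha<1$ as well.

\section{Conclusion and Future Work}
Written out in full, the earlier proof of \eqref{eq:target} passes through Lieb's
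theorem, subadditivity of matrix cumulants, operator monotonicity of the
logarithm, a generalized Laplace transform bound, and a lemma on intrinsic
dimension. The proof here, which is all of Appendices~\ref{app:lemma}
and~\ref{app:main}, uses the spectral theorem, a binomial expansion, one
integration, and Markov's inequality. It is shorter because it treats only the
upper tail of a rank-one sum, which is all that subsampling in time requires; it
does not replace the general matrix Chernoff inequality. Since size-bias couplings
also exist for dependent variables, it would be interesting to adapt the argument
to schemes that space the retained time steps more evenly.

\appendix
\section{Proof of Results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:rankone}}\label{app:lemma}
\begin{proof}
The case $a=0$ is trivial, so after rescaling $a$ and $c$ we may assume $\|a\|=1$.
By the spectral theorem, the numbers $\mu_k=a^\top Z^ka$ are the moments of a
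random variable $X\ge0$. If $X'$ is an independent copy of $X$, then
$\E\bigl[(X^j-(X')^j)(X^k-(X')^k)\bigr]\ge0$, that is, $\mu_j\mu_k\le\mu_{j+k}$.

Expand $a^\top(Z+caa^\top)^ma$ into $2^m$ terms. A term with $j$ factors $caa^\top$
equals $c^j\mu_{k_0}\cdots\mu_{k_j}$ for some $k_0,\dots,k_j\ge0$ with sum $m-j$,
and so is at most $c^j\mu_{m-j}$. Hence
\[
 a^\top(Z+caa^\top)^ma\le\sum_{j=0}^m\binom mj c^j\mu_{m-j}=a^\top(Z+c\,\Id)^ma .
\]
Divide by $m!$ and sum over $m\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}
\begin{proof}
Let $r=\srank(A)$, so that $r\ge1$ and $r\ge\|A\|_F^2$. For $\theta\ge0$, define
\[
 Y=B^\top B=\sum_t b_ta_ta_t^\top,\qquad F(\theta)=r+\E\tr(e^{\theta Y}-\Id).
\]
The matrix $Y_t=Y+(1-b_t)a_ta_t^\top$, in which step $t$ is always kept, is
independent of $b_t$ and equals $Y$ when $b_t=1$. All expectations are finite sums,
so we may differentiate to get
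\begin{align*}
 F'(\theta)=\E\tr(Ye^{\theta Y})
 &=\sum_t\E\bigl[b_t\,a_t^\top e^{\theta Y}a_t\bigr]
  =p\sum_t\E\bigl[a_t^\top e^{\theta Y_t}a_t\bigr]\\
 &\le pe^{\theta L}\sum_t\E\bigl[a_t^\top e^{\theta Y}a_t\bigr]\\
 &=pe^{\theta L}\Bigl(\|A\|_F^2+\E\tr\bigl[A^\top A\,(e^{\theta Y}-\Id)\bigr]\Bigr)
  \le pe^{\theta L}F(\theta).
\end{align*}
The first inequality is Lemma~\ref{lem:rankone} with $Z=\theta Y$, $a=a_t$ and
$c=\theta(1-b_t)$. The second uses $A^\top A\preceq\Id$ and
$e^{\theta Y}-\Id\succeq0$. Integrating $(\ln F)'\le pe^{\theta L}$ from $F(0)=r$
gives $F(\theta)\le r\exp\bigl(p(e^{\theta L}-1)/L\bigr)$.

The positive semidefinite matrix $e^{\theta Y}-\Id$ has $e^{\theta\|B\|^2}-1$ as an
eigenvalue, and $r\ge1$, so $\E e^{\theta\|B\|^2}\le F(\theta)$. By Markov's
inequality,
\[
 \Pr\{\|B\|\ge\alpha\}\le r\exp\Bigl(\frac pL(e^{\theta L}-1)-\theta\alpha^2\Bigr).
\]
At $\theta=L^{-1}\ln(\alpha^2/p)\ge0$, the right side is
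$r\,\psi(\alpha^2/p)^{p/L}$. The claim about $\Delta$ follows from
\eqref{eq:reduction}.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:pair}}
\begin{proof}
Put $v=x-x'$, $w_t=(a_t^\top v)^2/I$ and $\ell=\min\{L,1/I\}$. Then
$\|Bv\|^2/I=\sum_tb_tw_t$ and $\sum_tw_t=\|Av\|^2/I\le1$. Also $w_t\le\ell$, because
$|a_t^\top v|$ is at most both $\|a_t\|\|v\|\le\sqrt{LI}$ and
$\|a_t\|_1\|v\|_\infty\le1$. For $\theta\ge0$, convexity gives
$e^{\theta w_t}-1\le w_t(e^{\theta\ell}-1)/\ell$, so
\[
 \E e^{\theta\|Bv\|^2/I}=\prod_t\bigl(1+p(e^{\theta w_t}-1)\bigr)
 \le\exp\bigl(p(e^{\theta\ell}-1)/\ell\bigr).
\]
Markov's inequality with $\theta=\ell^{-1}\ln(\alpha^2/p)$ gives the bound
$\psi(\alpha^2/p)^{p/\ell}$.
\end{proof}

\subsection{Proof of Corollary~\ref{co:dp}}
\begin{proof}
Interpolation is a function of $J$ and the noisy samples, so it suffices to treat
the algorithm that outputs both. Fix neighbors $D,D'$ and a measurable set $S$ of
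outputs, and condition on $J$. Let $y,y'$ be the restrictions of $Ax,Ax'$ to $J$.
Let $P$, $Q$ and $R$ be the conditional probabilities of $S$ when the noise is added
to $y$, to $y'$ and to $y'+\alpha(y-y')$, respectively.

If $\|y-y'\|\le\alpha\sqrt I$, then $P\le e^\epsilon Q+\delta$ by
Theorem~\ref{th:gauss}. Otherwise we still have $\|y-y'\|\le\sqrt I$ by
\eqref{eq:reduction}, so the same theorem gives $R\le e^\epsilon Q+\delta$. Two
Gaussians with covariance $\sigma^2\Id$ and means at distance $d$ have total
variation distance
$\Pr\{|\mathcal N(0,1)|\le d/(2\sigma)\}\le d/(\sigma\sqrt{2\pi})$. Therefore
\[
 P-R\le\frac{(1-\alpha)\sqrt I}{\sigma\sqrt{2\pi}}
 =\frac{\epsilon/\alpha-\epsilon}{\sqrt{4\pi\ln(1.25/\delta)}}
 \le\epsilon/\alpha-\epsilon,
\]
since $4\pi\ln1.25>1$. The second case has probability at most $\beta$, by
Theorem~\ref{th:main} or Proposition~\ref{pr:pair}. Averaging over $J$ gives
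$\E P\le e^\epsilon\,\E Q+\delta+\beta(\epsilon/\alpha-\epsilon)$.
\end{proof}

\section{Miscellany}
\subsection{Why $\alpha\ge\sqrt p$ Is Needed}\label{app:range}
Fix $0<\alpha<\sqrt p$. Let $I=T$ and let every entry of $A$ be $1/T$, so that
$\srank(A)=1$ and $L=1/T$. An individual who is present at every time step shows
that $\Delta^2\ge|J|$. By the law of large numbers,
$\Pr\{\Delta>\alpha\sqrt I\}\to1$ as $T\to\infty$, whereas
$\delta'=2\psi(\alpha^2/p)^{pT}\to0$. Thus \eqref{eq:target} does not extend to any
$\alpha$ below the range covered by Theorem~\ref{th:main}.

\end{document}
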